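\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\pf}{\noindent{\em Proof}. }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Global convergence and worst-case queues of feedback pricing for high-occupancy-toll lanes under persistent congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A price for high-occupancy-toll (HOT) lanes should keep them free of queues and fully used, although the operator does not know how drivers choose lanes. Jin, Wang, and Lou proposed a scheme with two integral controllers for this purpose. Their stability theorem concerns a linear approximation of the closed-loop system, derived for constant demands, large times, and states near the equilibrium. In this study we analyze the nonlinear system itself, with prices updated continuously and with negative prices and time savings truncated at zero.

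We allow any positive controller coefficients, any initial state, and a class of lane-choice models that contains every random utility model with linear costs and positive values of time. The demands are bounded and persistently congested, and the HOT capacity lies between the high-occupancy demand and the total demand by a fixed margin. If the demands change by at most $\sigma+\nu s$ over a time $s$, the long-run HOT queue is at most an explicit number of order $\sigma^{1/2}+\nu^{1/3}$. This is the exact worst case when $\sigma\nu=0$, and is within a factor $\sqrt2$ of it otherwise. For constant demands above the total capacity, the ideal state attracts every solution, and it is stable once the time saving is large. If, in addition, the inverse demand is smooth and affine in the time saving, the errors are $O(t^{-2})$, and we find their leading coefficients. These are nonzero in both test cases of the original study, for which the linear approximation predicts exponential decay.
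\end{abstract}

\section{Introduction}

High-occupancy-toll (HOT) lanes sell the capacity left over by high-occupancy vehicles (HOVs) to single-occupancy vehicles (SOVs), which would otherwise queue on the general purpose (GP) lanes. The operator has two objectives: (i) no queue should form on the HOT lanes; and (ii) none of their capacity should be wasted. A state meeting both is called ideal. The price that achieves it depends on the demands, the GP queue, and the drivers' values of time (VOTs). The first two keep changing and the last are unknown, so the price has to be found by feedback.

In \citep{yin2009}, the parameters of a logit model were learned with a Kalman filter and then used to set the price. In \citep{gardner2013}, prices were derived for several lane-choice models with known parameters. In \citep{wang2021}, the VOT of a logit model was estimated by an integral controller, and local stability was studied through an approximate system. The closest work to ours is \citep{jin2020}, which introduced a pricing scheme that uses no lane-choice model at all. Integral controllers were later applied to a corridor described by a bathtub model in \citep{martinez2024}.

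The main result of \citep[Theorem 5.1]{jin2020} states that a switching linear approximation of the closed-loop system is asymptotically stable. The approximation assumes constant demands, a large time, a state close to the equilibrium, and a differentiable inverse demand that is affine in the time saving. Its error is not estimated. Moreover, the argument examines the eigenvalues of each mode, and stable modes alone do not make a switching system stable \citep{liberzon2003}. Convergence from distant states and robustness to varying demands were examined there by simulation.

Global results are available for related control systems. Integral control through monotone nonlinearities, including saturation and dead zones, was studied in \citep{logemann1998,fliegner2006} for stable linear plants, constant references, and small gains. In \citep{karafyllis2013}, input-to-state stability of a traffic reservoir under proportional-integral control was proved under sector-like conditions. These results do not cover the HOT system. In it the GP queue and the price grow without bound, so the loop gain can diverge, and the drivers' response can have both jumps and flat pieces.

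In this study we keep the traffic model and the controller of \citep{jin2020} and remove the approximation. We only truncate negative prices and time savings, which lie outside the domain of that model. The results hold for all positive controller coefficients, under the demand conditions (D1)--(D2) of Section 2 and the lane-choice conditions (G1)--(G2) of Section 3. They improve the earlier theorem in three ways.
\begin{enumerate}
\item The demands may depend on time, and the lane-choice model need not be affine, continuous, or strictly monotone. For every initial state, Theorem \ref{thm:main} bounds the long-run HOT queue by an explicit function of the demands' variation. If the cumulative excess demand tends to infinity, it also bounds the residual capacity. These are asymptotic gains in the sense of \citep{sontag1996}. The queue bound is optimal up to a factor $\sqrt2$, and exactly optimal for pure noise or pure drift (Theorem \ref{thm:sharp}).
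\item For constant demands above the total capacity, the ideal state attracts every solution of the exact system, and it is stable once the time saving is large (Theorem \ref{thm:stable}).
\item For such demands and the smooth affine models of \citep{jin2020}, we determine the errors up to $o(t^{-2})$ (Theorem \ref{thm:rate}). Their leading term is one that the linear approximation discards.
\end{enumerate}

Sections 2 and 3 give the traffic flow and lane-choice models. Section 4 defines the closed-loop system and derives an exact equation for the price per unit of time saved. Section 5 contains the stability results. Section 6 presents the worst-case example, revisits the test cases of \citep{jin2020}, and treats bottlenecks in series. Section 7 concludes.

\section{Variables and traffic flow model}

\subsection{Variables and demand patterns}

We use the notation of \citep{jin2020}:
\begin{itemize}
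\item $q_1(t),q_2(t)\ge0$ are the demands of HOVs and SOVs, which are measurable on $[0,\infty)$;
\item $C_1,C_2>0$ are the capacities, and $\la_1(t),\la_2(t)\ge0$ the queues, of the HOT and GP lanes;
\item $w=\la_2/C_2-\la_1/C_1$ is the time saved on the HOT lanes, and $u(t)\ge0$ is their price;
\item $p(t)\in[0,1]$ is the share of SOVs that pay, and $\zeta=C_1-q_1-q_2p$ is the residual capacity.
\end{itemize}
The ideal state is $\la_1=\zeta=0$. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. Relations involving derivatives hold almost everywhere (a.e.), and limits of $\zeta$ and of derivatives disregard a null set of times.

Throughout we assume the following.
\begin{itemize}
\item[(D1)] There are $c,\bar q>0$ with $q_1(t)\le C_1-c$, $q_1(t)+q_2(t)\ge C_1+c$, and $q_2(t)\le\bar q$ for all $t$.
\item[(D2)] The congestion is persistent: $E(t)=\int_0^t(q_1+q_2-C_1-C_2)\,ds\ge0$ for all $t$.
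\end{itemize}
We say that the demands have {\em noise} $\sigma\ge0$ and {\em drift} $\nu\ge0$ if, for all sufficiently large $s$ and $t$,
\begin{equation}\label{variation}
|q_1(t)-q_1(s)|+|q_2(t)-q_2(s)|\le\sigma+\nu|t-s|.
\end{equation}
Every demand pattern satisfying (D1) has this property for some $\sigma$ and $\nu$.

\subsection{Point queue models}

Each group of lanes is a point queue \citep{vickrey1969,jin2015}. The infinitesimal formulation in \citep{jin2020} amounts to reflecting the queues at zero:
\begin{equation}\label{queues}
\dot\la_1=-\zeta+\dot I_1,\qquad \dot\la_2=\dot E+\zeta+\dot I_2.
\end{equation}
Here $I_i$ is the cumulative unused capacity. It starts from zero, is nondecreasing, and grows only when $\la_i=0$. Explicitly, if $y_i(t)$ is the initial queue plus the cumulative arrivals minus $C_it$, then $I_i(t)=\max_{s\le t}y_i(s)^-$ and $\la_i=y_i+I_i$ \citep[Chapter 2]{harrison1985}. In particular,
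\[
-\zeta\le\dot\la_1\le\zeta^-,\qquad\text{and}\qquad \dot\la_1=-\zeta\ \text{ when }\la_1>0.
\]
We fix a constant $M$, depending only on $C_1$, $C_2$, and $\bar q$, such that $|\zeta|\le M$ and $|\dot w|\le M$.

\section{Lane-choice models}

A positive share of the drivers may be indifferent between the lanes. We therefore write a lane-choice model as
\begin{equation}\label{choice}
p(t)\in G(u(t),w(t)),
\end{equation}
where $G(u,w)\subset[0,1]$ is a nonempty interval for $u\ge0$ and $w\in\mathbb R$, and the graph of $G$ is closed. A continuous function is a special case. Throughout we assume the following.
\begin{itemize}
\item[(G1)] $\max G(u,0)\to0$ as $u\to\infty$, and $\min G(0,w)\to1$ as $w\to\infty$.
\item[(G2)] For every $\delta>0$ there is $R=R(\delta)>0$ such that, if $p\in G(u,w)$, $p'\in G(u',w')$, and $u'-u>R\,(w'-w)^+$, then $p'\le p+\delta$.
\end{itemize}
Condition (G2) expresses that the choices are monotone, and that at most a share $\delta$ of the drivers have a VOT above $R$.

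\subsection{Random utility models}

Suppose that an SOV is willing to pay $\pi w+\xi$, where the VOT $\pi>0$ and the lane preference $\xi\in\mathbb R$ have an arbitrary joint distribution. Then
\begin{equation}\label{rum}
G(u,w)=\big[\Pr(\pi w+\xi>u),\ \Pr(\pi w+\xi\ge u)\big].
\end{equation}

\begin{lemma}
Every model \eqref{rum} has a closed graph and satisfies (G1) and (G2).
\end{lemma}
\pf By Fatou's lemma, the left endpoint is lower semicontinuous and the right endpoint is upper semicontinuous. Hence the graph is closed. (G1) holds because $\xi$ is finite and $\pi>0$. If $u'-u>R(w'-w)^+$, $\pi\le R$, and $\pi w'+\xi\ge u'$, then $\pi w+\xi>u$. Thus $p'\le p+\Pr(\pi>R)$, which gives (G2). \eop

The logit model has a constant $\pi$ and a logistic $\xi$. The vehicle-based user equilibrium (UE) model has $\xi=0$. Probit, mixed logit, all-or-nothing, and multi-class models are also of the form \eqref{rum}. So is the general model of \citep{jin2020}, which for constant demands reads
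\begin{equation}\label{affine}
u=A(\zeta)w+B(\zeta),
\end{equation}
with $A>0$ and a right-hand side that is strictly increasing in $\zeta$ for $w>0$. To see this, take $(\pi,\xi)=(A(Z),B(Z))$ with $Z$ uniform on $(C_1-q_1-q_2,\,C_1-q_1)$.

\subsection{The range of the marginal value of time}

\begin{lemma}\label{lem:range}
There is $L>0$ such that $u>L(1+w^+)$ implies $\zeta\ge c/2$. Further, there are $0\le\pi_-\le\pi_+$, $m>0$, and $W_0\ge1$ such that, at every time and for all $w\ge W_0$ and $p\in G(u,w)$,
\begin{equation}\label{range}
u>\pi_+w\ \Rightarrow\ \zeta\ge m,\qquad\qquad u<\pi_-w\ \text{ or }\ u=0\ \Rightarrow\ \zeta\le-m.
\end{equation}
\end{lemma}
\pf Let $\delta=c/(4\bar q)$, choose $u_0$ with $\max G(u_0,0)\le\delta$, and let $L=\max\{u_0,R(\delta)\}$. If $u>L(1+w^+)$, then (G2) gives $p\le2\delta$, and so $\zeta\ge c/2$. If $u=0$ and $w$ is large, then (G1) gives $p\ge1-2\delta$, and so $\zeta\le-c/2$. Thus \eqref{range} holds with $\pi_-=0$, $\pi_+=2L$, and $m=c/2$. \eop

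From now on $\pi_-$, $\pi_+$, $m$, and $W_0$ are any constants satisfying the lemma, and
\[
\Delta=\pi_+-\pi_-.
\]
The interval $[\pi_-,\pi_+]$ brackets the VOT of the driver who is marginal when the HOT lanes are exactly full. The operator does not need to know it.

\section{The control problem and the closed-loop system}

\subsection{The feedback method}

We consider the controller of \citep{jin2020},
\begin{equation}\label{controller}
u=(aw^++b)^+,\qquad \dot a=K_1\la_1-K_2\zeta,\qquad \dot b=K_3\la_1-K_4\zeta,
\end{equation}
with arbitrary $K_1,K_2,K_3,K_4>0$. The original rule $u=aw+b$ was formulated for $u,w\ge0$. A global analysis needs a price in every state, and the positive parts provide one without changing the rule on that domain.

A {\em solution} consists of locally Lipschitz functions $\la_1,\la_2,a,b$ on $[0,\infty)$ and a measurable function $p$, such that \eqref{choice} holds at all times and \eqref{queues} and \eqref{controller} hold a.e. Our results apply to every solution, so uniqueness is not needed. Existence follows from a standard argument for differential inclusions \citep{aubin1984}.

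\begin{lemma}
A solution exists for every initial state.
\end{lemma}
\pf On each interval $[k/n,(k+1)/n)$, hold $p_n$ at a value allowed by \eqref{choice} at the left endpoint, and solve \eqref{queues} and \eqref{controller}. Along a subsequence, $p_n$ converges weak-$*$ in $L^\infty$ to some $p$. The cumulative arrivals then converge locally uniformly. By the reflection formula and \eqref{controller}, so do $\la_1,\la_2,a,b,u,w$, and the limits satisfy \eqref{queues} and \eqref{controller}. Since the graph of $G$ is closed, $\liminf p_n(t)$ and $\limsup p_n(t)$ belong to $G(u(t),w(t))$. By Fatou's lemma $p(t)$ lies between them a.e. Hence \eqref{choice} holds after a change on a null set. \eop

Monotonicity and (G1) alone would not make this controller work. For example, let $G(u,w)=1/(1+e^{u-w|w|})$, with constant demands above the total capacity. If $\la_1$ and $\zeta$ tended to zero, then $a,b=o(t)$ while $w$ would grow linearly. Thus $u=o(w^2)$ and $p\to1$, which contradicts $\zeta\to0$. This is why (G2) restricts the VOTs.

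\subsection{An exact equation for the unit price}

For $w>0$ we define the {\em unit price} $\theta=a+b/w$, so that $u=\theta^+w$. Differentiating gives
\begin{equation}\label{theta}
\dot\theta=K_1\la_1-K_2\zeta+\rho,\qquad \rho=\frac{K_3\la_1-K_4\zeta}{w}-\frac{b\,\dot w}{w^2}.
\end{equation}
We do not yet know that $\la_1$ or $b$ is bounded. Nevertheless $\rho$ is small whenever $w$ is large. The reason is that the integrators can only become large if capacity is wasted, and wasted capacity lengthens the GP queue. We denote the total delay on the HOT lanes by $Q(t)=\int_0^t\la_1\,ds$.

\begin{lemma}\label{lem:growth}
For every $\Gamma>0$ there is $N$ such that all solutions with $\la_1(0),|a(0)|,|b(0)|\le\Gamma$ satisfy, at all times,
\begin{equation}\label{growth}
Q+\la_1^2+|b|\le N(1+I_1),\qquad w\ge w(0)+\frac{E+I_1/2}{C_2}-N.
\end{equation}
Moreover, $|b|\le Nw$ and $|\rho|\le N/\sqrt w$ whenever $w\ge1$.
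\end{lemma}
\pf From \eqref{queues} and \eqref{controller},
\[
a=a(0)+K_1Q+K_2(\la_1-\la_1(0)-I_1),\qquad b=b(0)+K_3Q+K_4(\la_1-\la_1(0)-I_1).
\]
Hence there is $N_1>0$ such that $Q>N_1(1+I_1)$ implies $a,b>L$, and then $\zeta\ge c/2$ by Lemma \ref{lem:range}. Also, $\frac{d}{dt}\la_1^2=-2\la_1\zeta$ gives $\la_1^2\le\Gamma^2+2MQ$.

Fix $t$, and let $s$ be the last time in $[0,t]$ with $Q(s)\le N_1(1+I_1(s))$. On $(s,t)$ we have $\frac{d}{dt}\la_1^2\le-c\la_1$. Therefore
\[
Q(t)\le Q(s)+\frac{\la_1(s)^2}{c}\le\Big(1+\frac{2M}{c}\Big)N_1(1+I_1(t))+\frac{\Gamma^2}{c}.
\]
The bounds on $\la_1^2$ and $|b|$ in \eqref{growth} follow. Adding the two equations in \eqref{queues}, we obtain
\[
w\ge w(0)+\frac{E+I_1}{C_2}-\Big(\frac1{C_1}+\frac1{C_2}\Big)\la_1.
\]
The subtracted term is $O(\sqrt{1+I_1})$, and so is at most $I_1/(2C_2)$ plus a constant. This proves \eqref{growth}. Since $E\ge0$ and $w(0)\ge-\Gamma/C_1$, it follows that $1+I_1=O(w)$ for $w\ge1$. Thus $b=O(w)$ and $\la_1=O(\sqrt w)$, and \eqref{theta} gives $\rho=O(w^{-1/2})$. \eop

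\section{Stability properties of the closed-loop system}

\subsection{Two estimates}

We repeatedly use an elementary fact.
\begin{itemize}
\item[(P)] If $f$ is locally Lipschitz for $t\ge t_0$, and $\dot f\le-\kappa<0$ a.e.\ on $\{f>f_0\}$, then $f(t)\le f_0$ for all $t\ge t_0+(f(t_0)-f_0)^+/\kappa$.
\end{itemize}
The first estimate says that a slowly growing queue cannot become long, because the unit price crosses $[\pi_-,\pi_+]$ first.

\begin{lemma}\label{lem:barrier}
Let $0<\eta\le1/2$. Suppose that $w\ge W_0$ and $|\rho|\le\frac12\min\{K_1\eta^2,K_2m\}$ on $[t_0,\infty)$. Then the following hold for all sufficiently large $t$.
\begin{itemize}
\item[(i)] $\theta\ge\pi_-$.
\item[(ii)] If $h$ is positive and continuous, and $-\zeta\le h(\la_1)$ a.e.\ on $[t_0,\infty)$, then $\Phi(\la_1)\le\Delta$, where
\[
\Phi(x)=K_2(x-\eta)+(1-\eta)K_1\int_\eta^x\frac{y}{h(y)}\,dy.
\]
\item[(iii)] If $\la_1\le\bar\la$ on $[t_0,\infty)$, then $\theta\le\pi_++K_1\bar\la^2/(2m)$.
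\end{itemize}
If $\la_1(t_0)\le\eta$ and $\pi_-\le\theta(t_0)\le\pi_+$, they hold for all $t\ge t_0$.
\end{lemma}
\pf (i) When $\theta<\pi_-$, \eqref{range} gives $\zeta\le-m$, and so $\dot\theta\ge K_2m/2$. Apply (P) to $-\theta$.

(ii) The function $\Phi$ is strictly increasing and unbounded, and $\Phi(\eta)=0$. Consider times at which (i) holds, and let $f=\Phi(\la_1)-\theta$. If $f>-\pi_-$, then $\la_1>\eta$. Hence $\dot\la_1=-\zeta$, and
\[
\dot f=(1-\eta)K_1\la_1\frac{-\zeta}{h(\la_1)}-K_1\la_1-\rho\le-\eta K_1\la_1+|\rho|\le-\frac{K_1\eta^2}{2}.
\]
By (P), eventually $\Phi(\la_1)\le\theta-\pi_-$. From then on, $\la_1>\Phi^{-1}(\Delta)$ implies $\theta>\pi_+$, and so $\dot\la_1\le-m$. Apply (P) to $\la_1$.

(iii) Let $f=\theta+K_1\la_1^2/(2m)$. If $f>\pi_++K_1\bar\la^2/(2m)$, then $\theta>\pi_+$ and $\zeta\ge m$. Hence $\dot f=K_1\la_1(1-\zeta/m)-K_2\zeta+\rho\le-K_2m/2$, and (P) applies.

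Under the conditions on $\la_1(t_0)$ and $\theta(t_0)$, each use of (P) starts with $f(t_0)\le f_0$. \eop

We can always take $h\equiv M$. Thus, whenever $w\to\infty$, Lemmas \ref{lem:growth} and \ref{lem:barrier} give for large $t$
\begin{equation}\label{coarse}
\la_1\le\la_c:=\frac{\Delta}{K_2}+1,\qquad \pi_-\le\theta\le\Theta:=\pi_++\frac{K_1\la_c^2}{2m}.
\end{equation}

The second estimate says that an error in the residual capacity builds up essentially no faster than the demands change. It takes the place of a differential equation for $\zeta$, which is unavailable when $G$ has jumps.

\begin{lemma}\label{lem:back}
For all $\Gamma,\eta>0$ there is $W$ with the following property. Take a solution as in Lemma \ref{lem:growth}, and suppose that $w\ge W$, $0\le\theta\le\Theta$, $\la_1\le\bar\la$, and \eqref{variation} hold on $[t_0,\infty)$. Then, for a.e.\ $t>t_0$ and every $s\in[t_0,t)$:
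\begin{itemize}
\item[(i)] if $\zeta(t)+\sigma+\nu(t-s)\le-2\eta$, then $\zeta(s)\le\zeta(t)+\sigma+\nu(t-s)+\eta$;
\item[(ii)] if $\zeta(t)-\sigma-\nu(t-s)\ge K_1\bar\la/K_2+2\eta$, then $\zeta(s)\ge\zeta(t)-\sigma-\nu(t-s)-\eta$.
\end{itemize}
\end{lemma}
\pf Let $\delta=\eta/\bar q$ and $R=R(\delta)$. Choose $W\ge1$ so large that $K_2\eta W/2>(R+\Theta)M$, and that $w\ge W$ implies $|\rho|\le K_2\eta/2$ and $\min G(0,w)\ge1-\delta$. Let $v=\theta w$, so that $u=v^+$. Since $\dot v=w\dot\theta+\theta\dot w$, \eqref{theta} shows that a.e.
\begin{equation}\label{vdot}
\zeta\le-\eta\ \Rightarrow\ \dot v>RM,\qquad\qquad \zeta\ge K_1\bar\la/K_2+\eta\ \Rightarrow\ \dot v<-RM.
\end{equation}
Next, for all $t',t''\ge t_0$,
\begin{equation}\label{compare}
v(t')-v(t'')>RM|t'-t''|\quad\Rightarrow\quad \zeta(t'')\le\zeta(t')+\sigma+\nu|t'-t''|+\eta.
\end{equation}
Indeed, the hypothesis gives $p(t')\le p(t'')+\delta$. This follows from (G2) if $v(t'')>0$, and from $p(t'')\ge1-\delta$ if $v(t'')\le0$. The definition of $\zeta$ and \eqref{variation} then give the conclusion.

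For (i), let $t$ be a time at which $v$ is differentiable and \eqref{vdot} holds. Then $\dot v(t)>RM$. So there is a smallest $s_0\in[s,t)$ such that
\begin{equation}\label{strict}
v(t)-v(r)>RM(t-r)
\end{equation}
for all $r\in(s_0,t)$. For these $r$, \eqref{compare} and the hypothesis of (i) give $\zeta(r)\le-\eta$. By \eqref{vdot}, $\dot v>RM$ a.e.\ on $(s_0,t)$, and so \eqref{strict} also holds at $r=s_0$. Since $v$ is continuous and $s_0$ is smallest, $s_0=s$. Now \eqref{compare} with $(t',t'')=(t,s)$ proves (i).

For (ii), replace \eqref{strict} by $v(r)-v(t)>RM(t-r)$. Then \eqref{compare} with $(t',t'')=(r,t)$ gives $\zeta(r)\ge K_1\bar\la/K_2+\eta$ on $(s_0,t)$. The second part of \eqref{vdot} completes the argument in the same way. \eop

\subsection{Global bounds for time-dependent demands}

For $(\sigma,\nu)\ne(0,0)$, let $X=X(\sigma,\nu)\ge0$ be the unique root of
\begin{equation}\label{X}
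\Psi(X):=K_2X+K_1\int_0^X\frac{y\,dy}{\sigma+\sqrt{2\nu y}}=\Delta,
\end{equation}
and let $X(0,0)=0$. Since \eqref{X} implies $K_1X^2\le2\Delta(\sigma+\sqrt{2\nu X})$, we have
\begin{equation}\label{Xbound}
X\le\frac{\Delta}{K_2}\qquad\text{and}\qquad X\le\max\bigg\{\Big(\frac{4\Delta\sigma}{K_1}\Big)^{1/2},\ \Big(\frac{32\Delta^2\nu}{K_1^2}\Big)^{1/3}\bigg\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (D1), (D2), (G1), and (G2), and let the demands have noise $\sigma$ and drift $\nu$. For all positive $K_1,\dots,K_4$, every solution of the closed-loop system \eqref{queues}, \eqref{choice}, \eqref{controller} satisfies
\begin{equation}\label{main1}
\limsup_{t\to\infty}\la_1(t)\le X(\sigma,\nu).
\end{equation}
If $E(t)\to\infty$, it also satisfies
\begin{equation}\label{main2}
\limsup_{t\to\infty}|\zeta(t)|\le\sigma+\frac{K_1}{K_2}X+\sqrt{\frac{\nu}{K_2}\Big(2\Delta+\frac{K_1X^2}{m}\Big)}.
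\end{equation}
\end{theorem}
\pf If $I_1$ is bounded, then so is $Q$, by \eqref{growth}. The Lipschitz function $\la_1$ is then integrable and tends to zero, which gives \eqref{main1}. If $I_1$ is unbounded or $E\to\infty$, then $w\to\infty$ by \eqref{growth}. It therefore suffices to prove both bounds when $w\to\infty$. In this case $\rho\to0$ and \eqref{coarse} holds.

Fix $0<\eta\le1/2$ and let $\nu'=\nu+\eta$. For large $t_0$ both lemmas above apply, with $\nu'$ in place of $\nu$. For a.e.\ large $t$, put $\tau=(-\zeta(t)-\sigma-2\eta)/\nu'$, and note that $\tau\le M/\nu'$. If $\tau>0$, Lemma \ref{lem:back}(i) gives
\[
\dot\la_1(s)\ge-\zeta(s)\ge\nu'(s-t+\tau)\qquad\text{for a.e. }s\in[t-\tau,t].
\]
Integrating, we find $\la_1(t)\ge\nu'\tau^2/2$. Thus, whatever the sign of $\tau$,
\begin{equation}\label{speed}
-\zeta(t)\le h(\la_1(t)),\qquad\text{where } h(y)=\sigma+2\eta+\sqrt{2\nu'y}.
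\end{equation}
Let $\Lambda=\limsup\la_1$. Lemma \ref{lem:barrier}(ii) with this $h$ gives $\Phi(\Lambda)\le\Delta$. As $\eta\downarrow0$, monotone convergence gives $\Psi(\Lambda)\le\Delta$ if $(\sigma,\nu)\ne(0,0)$, and $\Lambda=0$ otherwise. This proves \eqref{main1}. From \eqref{speed} we also get $\limsup\zeta^-\le\sigma+\sqrt{2\nu X}$. This is at most the right-hand side of \eqref{main2}, because $X\le\Delta/K_2$.

It remains to bound $\zeta$ from above. With $\bar\la=X+\eta$, \eqref{main1} and Lemma \ref{lem:barrier} give, for large times,
\[
\la_1\le\bar\la,\qquad |\rho|\le K_2\eta,\qquad \pi_-\le\theta\le\pi_++\frac{K_1\bar\la^2}{2m}.
\]
For a.e.\ large $t$, now put $\tau=(\zeta(t)-\sigma-2\eta-K_1\bar\la/K_2)/\nu'$. If $\tau>0$, Lemma \ref{lem:back}(ii) gives $\zeta(s)\ge K_1\bar\la/K_2+\eta+\nu'(s-t+\tau)$ on $[t-\tau,t]$. Hence $\dot\theta(s)\le-K_2\nu'(s-t+\tau)$ there, and
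\[
\frac{K_2\nu'\tau^2}{2}\le\theta(t-\tau)-\theta(t)\le\Delta+\frac{K_1\bar\la^2}{2m}.
\]
Solving for $\zeta(t)$ and letting $\eta\downarrow0$ proves \eqref{main2}. \eop

The bounds do not involve $K_3$, $K_4$, or the initial state. The lane-choice model enters the queue bound only through $\Delta$.

\begin{corollary}\label{cor:converge}
Assume (D1), (D2), (G1), and (G2).
\begin{itemize}
\item[(i)] If $E\to\infty$, and the demands either converge or have derivatives tending to zero, then $\la_1\to0$ and $\zeta\to0$ for every solution.
\item[(ii)] Suppose that all SOVs in \eqref{rum} have the same VOT, as in the logit model. Then $\la_1\to0$ for every solution, however the demands vary. If the demands are uniformly continuous and $E\to\infty$, then also $\zeta\to0$.
\end{itemize}
\end{corollary}
\pf In (i), $\sigma$ and $\nu$ can be taken arbitrarily small, and we use \eqref{Xbound}. In (ii), let $\pi_*$ be the common VOT. For any $\varepsilon\in(0,\pi_*)$, \eqref{range} holds with $\pi_\pm=\pi_*\pm\varepsilon$, $m=c/2$, and a large $W_0$. Letting $\varepsilon\downarrow0$ gives $\limsup\la_1=0$ and, if $E\to\infty$, $\limsup|\zeta|\le\sigma$. Uniformly continuous demands satisfy \eqref{variation} for every $\sigma>0$ and a suitable $\nu$. \eop

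\subsection{Stability and convergence rate for constant demands}

In this subsection the demands are constant, with
\begin{equation}\label{constant}
q_1<C_1,\qquad w_0:=\frac{q_1+q_2-C_1-C_2}{C_2}>0.
\end{equation}
The set $\la_1=\zeta=0$ is in general not invariant, since a wrong pair $(a,b)$ can give the right price at one value of $w$. As in \citep{jin2020}, stability therefore refers to the regime of a large time saving, which every solution reaches.

\begin{theorem}\label{thm:stable}
Assume \eqref{constant}, (G1), and (G2), and let $K_1,\dots,K_4>0$.
\begin{itemize}
\item[(i)] Every solution satisfies $\la_1\to0$ and $\zeta\to0$.
\item[(ii)] For all $\varepsilon>0$ and $\Gamma\ge1$ there are $\eta>0$ and $W$ such that, if $|a(0)|,|b(0)|\le\Gamma$, $w(0)\ge W$, and $\la_1(0),|\zeta(0)|\le\eta$, then $\la_1(t)+|\zeta(t)|\le\varepsilon$ for a.e.\ $t\ge0$.
\end{itemize}
\end{theorem}
\pf Part (i) is contained in Corollary \ref{cor:converge}. For (ii), take $0<\eta<\min\{m,1/2\}$. By Lemma \ref{lem:growth}, $w\ge W-N$ at all times. So for large $W$, the conditions on $w$ and $\rho$ in Lemmas \ref{lem:barrier} and \ref{lem:back} hold with $t_0=0$. Since $|\zeta(0)|<m$, \eqref{range} gives $\theta(0)\in[\pi_-,\pi_+]$. Thus Lemma \ref{lem:barrier}, and with it \eqref{coarse}, is valid for all $t\ge0$.

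We apply Lemma \ref{lem:back} with $s=0$ and $\sigma=\nu=0$. By its part (i), $\zeta(t)<-2\eta$ would give $\zeta(0)<-\eta$. Hence $\zeta\ge-2\eta$ a.e. Lemma \ref{lem:barrier}(ii) with $h\equiv2\eta$ then gives
\[
\la_1\le\bar\la:=\sqrt{\eta^2+8\Delta\eta/K_1}.
\]
By part (ii) of Lemma \ref{lem:back}, $\zeta(t)>K_1\bar\la/K_2+2\eta$ would give $\zeta(0)>\eta$. Hence $\zeta\le K_1\bar\la/K_2+2\eta$ a.e. All three bounds tend to zero with $\eta$. \eop

To obtain a rate, we call a lane-choice model {\em smooth and affine} if the following holds. On a closed interval $J$ with $0$ in its interior there are $C^1$ functions $A$ and $B$, with $A',B'\ge0$ and $A'+B'>0$, such that \eqref{choice} implies \eqref{affine} whenever $\zeta\in J$ and $w$ is large. This is the setting in which the approximate system of \citep{jin2020} was derived.

\begin{theorem}\label{thm:rate}
Under the assumptions of Theorem \ref{thm:stable}, let the lane-choice model be smooth and affine. Then, for every solution, $a(t)\to A(0)$ and $b(t)$ has a finite limit $b_\infty$. With $\beta=b_\infty-B(0)$,
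\begin{equation}\label{rate}
\lim_{t\to\infty}t^2\la_1(t)=\frac{\beta^+}{K_1w_0},\qquad\lim_{t\to\infty}t^2\zeta(t)=\frac{\beta^-}{K_2w_0}.
\end{equation}
If $\beta<0$, the HOT queue is zero after a finite time. If $K_1K_4=K_2K_3$, then
\begin{equation}\label{beta}
\beta=b(0)-B(0)+\frac{K_4}{K_2}\big(A(0)-a(0)\big).
\end{equation}
\end{theorem}
\pf All statements below concern large $t$. By Theorem \ref{thm:stable}, $\la_1,\zeta\to0$. Hence $\dot w\to w_0$, $w\sim w_0t$, and $u>0$ by \eqref{range}. Thus $\theta=A(\zeta)+B(\zeta)/w$. The derivative of the right-hand side in $\zeta$ is $\mu=A'(\zeta)+B'(\zeta)/w$, and $\ell_0/w\le\mu\le\ell$ on $J$ for some constants $\ell_0,\ell>0$. So $\zeta$ agrees a.e.\ with a locally Lipschitz function, with which we identify it. Put
\[
k_1=K_1+\frac{K_3}{w},\qquad k_2=K_2+\frac{K_4}{w},\qquad \psi=\frac{(b-B(0))\,\dot w}{w^2}.
\]
Since $B(\zeta)-B(0)=O(|\zeta|)$, \eqref{theta} becomes
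\begin{equation}\label{zetadot}
\mu\dot\zeta=k_1\la_1-(K_2+o(1))\,\zeta-\psi.
\end{equation}

{\em Step 1: a comparison principle.} Let $y\ge0$ be locally Lipschitz, and let $\tilde\mu\dot y\le-\kappa y+f$, where $\kappa>0$ and $\tilde\mu(t)$ is positive and bounded. For $k>0$ we claim that
\begin{equation}\label{F}
f=O(t^{-k})\ \Rightarrow\ y=O(t^{-k}),\qquad\qquad f=o(t^{-k})\ \Rightarrow\ y=o(t^{-k}).
\end{equation}
Indeed, let $Y=t^ky$ and $F>\limsup t^k|f|$. For large $t$ we have $\tilde\mu\dot Y\le-\kappa Y/2+F$. So $\dot Y\le-F/\sup\tilde\mu$ when $Y>4F/\kappa$, and (P) gives $\limsup Y\le4F/\kappa$. In particular, by \eqref{zetadot}, we can use \eqref{F} with $y=|\zeta|$ and $f=|k_1\la_1-\psi|$.

{\em Step 2: a Lyapunov function.} Let $e=\theta-A(0)-B(0)/w$. Then $\dot e=k_1\la_1-k_2\zeta-\psi$. Also $e=\mu_1\zeta$, where
\[
\mu_1=\int_0^1\Big(A'(s\zeta)+\frac{B'(s\zeta)}{w}\Big)ds\in\Big[\frac{\ell_0}{w},\,\ell\Big],\qquad \mu_1\to\mu_0:=A'(0).
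\]
Let $\omega=\sqrt{e\zeta}=\sqrt{\mu_1}\,|\zeta|$. Then
\begin{equation}\label{omega}
|e|\le\sqrt\ell\,\omega,\qquad |\zeta|/w=o(1)\,\omega,\qquad |e-\mu_0\zeta|=\frac{|\mu_1-\mu_0|}{\sqrt{\mu_1}}\,\omega=o(1)\,\omega.
\end{equation}
The last relation holds both for $\mu_0>0$ and for $\mu_0=0$. For a constant $\gamma\ge0$, define
\[
x=\la_1-\frac{\gamma}{t^2},\qquad g=\frac{2\gamma}{t^3}+\Big|\frac{k_1\gamma}{t^2}-\psi\Big|,\qquad V=e^2-K_2xe+\Big(K_1\mu_0+\frac{K_2^2}{2}\Big)x^2.
\]
The form $V$ is positive definite, and
\[
\dot x=-\zeta+\dot I_1+\frac{2\gamma}{t^3},\qquad \dot e=K_1x-K_2\zeta+\frac{K_3x-K_4\zeta}{w}+\frac{k_1\gamma}{t^2}-\psi.
\]
Where $\dot I_1>0$ we have $\la_1=0$ and $\zeta>0$, and so $x\le0<e$. Hence $\dot I_1\,\partial V/\partial x\le0$. Direct calculation now gives
\[
\dot V\le-K_1K_2x^2-K_2\omega^2+2K_1x(e-\mu_0\zeta)+(2e-K_2x)\frac{K_3x-K_4\zeta}{w}+O(g\sqrt V).
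\]
By \eqref{omega}, the third and fourth terms are $o(1)(x^2+\omega^2)$, and $V=O(x^2+\omega^2)$. Therefore $\dot V\le-\kappa V+O(g^2)$ for some $\kappa>0$. By \eqref{F}, $g=O(t^{-k})$ implies $x=O(t^{-k})$, and likewise with $o$ in place of $O$.

{\em Step 3: the order of the errors.} With $\gamma=0$, Steps 1 and 2 show that $\psi=O(t^{-k})$ implies $\la_1+|\zeta|=O(t^{-k})$. Since $|b|\le Nw$, we may take $k=1$. Then \eqref{controller} gives $b=O(\ln t)$, and we may take $k=3/2$. Hence $b$ converges, $t^2\psi\to\beta/w_0$, and $\la_1+|\zeta|=O(t^{-2})$. Also $a=\theta-b/w\to A(0)$.

{\em Step 4: the coefficients.} If $\beta\ge0$, take $\gamma=\beta/(K_1w_0)$. Then $g=o(t^{-2})$, and so $t^2\la_1\to\gamma$. Hence $k_1\la_1-\psi=o(t^{-2})$, and Step 1 gives $t^2\zeta\to0$.

If $\beta<0$, let $z=\zeta-\beta^-/(K_2w_0t^2)$. From \eqref{zetadot},
\[
\mu\dot z=k_1\la_1-(K_2+o(1))\,z+o(t^{-2}).
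\]
Since $\la_1\ge0$, \eqref{F} gives $z^-=o(t^{-2})$. Thus $\zeta\ge\beta^-/(2K_2w_0t^2)$, and $\la_1$ is nonincreasing. If $\la_1$ stayed positive, then $\la_1(t)=\int_t^\infty\zeta\,ds\ge\beta^-/(2K_2w_0t)$, contrary to Step 3. So $\la_1=0$ eventually, and \eqref{F} gives $|z|=o(t^{-2})$. This proves \eqref{rate}.

Finally, if $K_1K_4=K_2K_3$, then $K_2b-K_4a$ is constant by \eqref{controller}, which gives \eqref{beta}. \eop

In particular, the total delay and the total unused capacity of the HOT lanes are finite over the infinite horizon. Unless $\beta=0$, however, the convergence is not exponential, and $b$ is not a consistent estimator of $B(0)$. The rate is set by the term $\psi$, which is absent from the approximate system.

\section{Analytical examples}

\subsection{Two classes of drivers: the worst case}

When there is a gap in the distribution of VOTs, the unit price must cross the whole gap before any driver responds. This produces the longest queues.

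\begin{theorem}\label{thm:sharp}
Fix $K_1,\dots,K_4>0$, $0<\pi_-<\pi_+$, and $(\sigma,\nu)\ne(0,0)$. Let $X'<X(\sigma,\nu)$ if $\sigma\nu=0$, and let $X'<X(\sigma,\nu)/\sqrt2$ otherwise. Then there are capacities, a UE model, and periodic demands with noise $\sigma$ and drift $\nu$, such that (D1), (D2), and \eqref{range} hold, $E\to\infty$, and every solution has $\limsup\la_1\ge X'$.
\end{theorem}
\pf Let $\phi(s)=\sigma s+\nu s^2/2$, and define $T>0$ by $K_2\phi(T)+K_1\int_0^T\phi\,ds=\Delta$. Substituting $y=\phi(s)$ shows that $X_*=\phi(T)$ solves
\[
K_2X_*+K_1\int_0^{X_*}\frac{y\,dy}{\sqrt{\sigma^2+2\nu y}}=\Delta.
\]
So $X_*=X$ if $\sigma\nu=0$. In general, $\sigma+\sqrt{2\nu y}\le\sqrt2\sqrt{\sigma^2+2\nu y}$, and $\Psi$ is convex with $\Psi(0)=0$. Hence $\Delta\le\sqrt2\,\Psi(X_*)\le\Psi(\sqrt2X_*)$, and $X_*\ge X/\sqrt2$. In either case we can fix $T'\in(0,T)$ with $\phi(T')>X'$.

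Let half of the SOVs have the VOT $\pi_-$, and the other half $\pi_+$. For any $Y\ge\sigma+\nu T+1$, set
\[
C_1=q_2=4Y,\qquad C_2=Y/2,\qquad q_1(t)=2Y-g(t).
\]
The function $g$ is periodic and depends on a small $\varepsilon\in(0,1]$. Each period begins with a rest, during which $g=\varepsilon$. The rest has length $8\la_c/\varepsilon+2\Theta/(K_2\varepsilon)$, where $\la_c$ and $\Theta$ are given by \eqref{coarse} with $m=Y$. It is followed by a surge, during which $g=\varepsilon-\sigma-\nu\min\{s,2T-s\}$ at local time $s\in(0,2T)$. Since $|g|\le Y$, all the stated conditions hold with $c=m=Y$.

Consider a period so late that \eqref{coarse} holds and $|\rho|\le K_2\varepsilon/8$. We have $\zeta\ge g$ when $\theta>\pi_-$, and $\zeta\le g$ when $\theta<\pi_+$. On $\{\theta=\pi_-\}$ we have $\dot\theta=0$ a.e. Therefore
\begin{equation}\label{lower}
\zeta\ge\min\{g,\ (K_1\la_1+\rho)/K_2\}\quad\text{a.e.}
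\end{equation}
Let $\eta=K_2\varepsilon/(4K_1)$. During the rest, \eqref{lower} gives $\dot\la_1\le-\varepsilon/8$ while $\la_1>\eta$. Once $\la_1\le\eta$, we have $\dot\theta\le-K_2\varepsilon/2$ while $\theta>\pi_-$. By (P), the surge starts with $\la_1\le\eta$ and $\theta=\pi_-$.

For $0\le s\le T$, \eqref{lower} gives $\zeta\ge-\phi'(s)-\varepsilon$. Thus $\la_1\le\phi(s)+O(\varepsilon)$, and \eqref{theta} gives
\[
\theta\le\pi_-+K_2\phi(s)+K_1\int_0^s\phi(r)\,dr+O(\varepsilon),
\]
with constants depending only on $K_1$, $K_2$, and $T$. For small $\varepsilon$ it follows that $\theta<\pi_+$ on $[0,T']$. Hence $\dot\la_1\ge-g=\phi'(s)-\varepsilon$ there. For small $\varepsilon$ the queue therefore reaches $\phi(T')-\varepsilon T'\ge X'$ in every late period. \eop

From \eqref{X}, $X(\sigma,0)\sim(2\Delta\sigma/K_1)^{1/2}$ as $\sigma\to0$, and $X(0,\nu)\sim(9\Delta^2\nu/(2K_1^2))^{1/3}$ as $\nu\to0$. So neither exponent in \eqref{Xbound} can be improved. For small disturbances, $K_1$ is the only coefficient that affects the worst case to leading order.

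\subsection{The logit and vehicle-based UE models}

The simulations in \citep[Section 6]{jin2020} use $q_1=10$, $q_2=60$, and $C_1=C_2=30$, in units of vehicles, minutes, and dollars. Thus $w_0=1/3$. The controller has $K_1=K_2=0.1$, $K_3=K_4=0.2$, $a(0)=0.25$, and $b(0)=0.1$. Since $K_1K_4=K_2K_3$, \eqref{beta} applies.

For the logit model used there, $A\equiv1/2$ and $B(\zeta)=\ln\frac{40+\zeta}{20-\zeta}$. Hence $\beta=0.6-\ln2<0$. The HOT queue disappears in finite time, and
\[
t^2\zeta(t)\to30(\ln2-0.6)\approx2.79.
\]
For the UE model with exponentially distributed VOTs, $A(\zeta)=\frac12\ln\frac{60}{20-\zeta}$ and $B\equiv0$. Hence $\beta=\ln3-0.4>0$. The HOT queue is positive at all large times, and
\[
t^2\la_1(t)\to30(\ln3-0.4)\approx20.96.
\]
The signs of $\beta$ agree with the two patterns reported there: the queue vanishes before the residual capacity in the first case, and decays gradually in the second. The second decay was described as exponential, on the basis of a 20-minute simulation. In the continuous-time system it is algebraic.

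\subsection{Bottlenecks in series}

Consider $n$ segments in series. Each has its own pair of first-in-first-out point queues, its own controller \eqref{controller}, and its own lane-choice model satisfying (G1) and (G2). SOVs choose anew in each segment, according to its price and time saving. A fixed share $\kappa_j$ of each class of vehicles leaving segment $j$ enters segment $j+1$ after a fixed travel time. The external demands of HOVs and SOVs at segment $j$ are bounded and converge to $r_1^j$ and $r_2^j$. Define nominal demands by $q_i^1=r_i^1$ and
\[
q_1^{j+1}=\kappa_jq_1^j+r_1^{j+1},\qquad q_2^{j+1}=\kappa_j(C_1^j+C_2^j-q_1^j)+r_2^{j+1}.
\]

\begin{corollary}
If $q_1^j<C_1^j$ and $q_1^j+q_2^j>C_1^j+C_2^j$ for every $j$, then all segments converge to their ideal states, from any initial state.
\end{corollary}
\pf Suppose that the demands of segment $j$ converge to their nominal values, as they do for $j=1$. After moving the time origin and ignoring a null set, (D1) and (D2) hold and $E\to\infty$. By Corollary \ref{cor:converge}(i), $\la_1^j\to0$ and $\zeta^j\to0$. The GP queue tends to infinity, so it eventually discharges SOVs at the rate $C_2^j$. The HOT outflow tends to $C_1^j$. The share of HOVs in the HOT inflow tends to $q_1^j/C_1^j$, and by the first-in-first-out rule so does their share in the outflow. Hence the demands of segment $j+1$ converge to their nominal values, and the result follows by induction. \eop

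\section{Conclusion}

In this paper we analyzed the pricing scheme of \citep{jin2020} without approximating the closed-loop system. Under (D1)--(D2) and (G1)--(G2), we bounded the long-run HOT queue for all positive coefficients and all initial states, and showed that the bound is optimal up to a factor of at most $\sqrt2$. For constant demands above the total capacity, we proved global convergence, and stability at large time savings. For smooth affine lane-choice models we also found the $t^{-2}$ term of the errors.

Several questions are left open.
\begin{itemize}
\item Our prices are updated continuously and without delay. The results do not cover a fixed updating interval, for which \citet{jin2020} observed that convergence can fail after a long time.
\item Our bounds describe the long run under persistent congestion. Sharp bounds for a peak period of finite length would be useful in practice.
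\item When both noise and drift are present, the worst-case queue is determined only up to a factor $\sqrt2$. We have not shown that the bound \eqref{main2} on the residual capacity is sharp.
\item The corridor result excludes queue spillback and drivers who choose one lane for the whole trip. Either would let downstream prices affect upstream segments.
\end{itemize}

\end{document}
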